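# Exact Long Memory in Finite Recurrent Networks: Possible Only without Gaussianity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a recurrent network of finite size can turn white noise into a long-memory series is a basic question at the border of machine learning and econometrics. The prevailing answer is negative, but it rests on experiments and on theorems for linear or exponentially stable models. In this paper, we show that the answer turns on Gaussianity. If an architecture with $n$ state variables, built from the usual activations and gates, approximates a stationary Gaussian process arbitrarily well in law, then a *linear* model with $n$ states already produces that process. No such architecture outputs a fractionally integrated process with i.i.d. innovations, whatever their finite-variance law. Without these distributional requirements the obstruction disappears. Every spectral density that is bounded below and continuous outside a closed null set is *exactly* that of a finite vanilla ReLU network driven by Gaussian white noise. For a scalar long-memory spectrum, the partial sums of the output can also be made to converge to fractional Brownian motion.

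## 1 Introduction

Many financial series have correlations that decay like a power of the lag. The standard model is the fractionally integrated (ARFIMA) process
$$\phi(\mathfrak B)(1-\mathfrak B)^dX_t=\psi(\mathfrak B)\eta_t,\qquad 0<d<1/2, \tag{1}$$
where $\mathfrak B$ is the backward shift, $\eta$ is white noise, and the polynomials $\phi,\psi$ have no zeros in the closed unit disc. This model uses its whole past at every step, whereas a recurrent network updates finitely many numbers.

Zhang and Zhou (2021) developed (1) into the ARISE process, in order to treat long memory without Gaussianity. Their ARISE-$\Theta$ model places a fractional filter after a network $\Theta$ fed with Gaussian white noise. They also tested RNN, MGU, GRU and LSTM networks, and read the results as evidence that these have no long memory of their own. Two questions underlie this program. Can a finite network reproduce the fractional process itself? Can it reproduce what tests of long memory measure, namely the spectrum and the large-scale fluctuations?

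We prove that the answers are no and yes.

- **The law cannot be reproduced** (Theorem 1). For a Gaussian process, nonlinearity does not save a single state variable. This needs no stability, smoothness or ergodicity of the network. A similar obstruction holds for linear processes with arbitrary i.i.d. innovations.
- **The spectrum can be reproduced exactly** (Theorem 2). Finite ReLU networks realize essentially arbitrary positive spectral density matrices, with every autocovariance correct.
- **The scaling limit can be reproduced at the same time** (Theorem 3). The partial sums can converge to fractional Brownian motion with any Hurst index in $(1/2,1)$.

Thus a finite network can solve (1) with *uncorrelated* $\eta_t$, but never with *i.i.d.* $\eta_t$.

Section 2 discusses earlier work. Section 3 sets out the models and our construction. Section 4 states the theorems, Section 5 applies them, and Section 6 concludes. Full proofs are in the appendix.

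## 2 Related Work

**About long memory in recurrent networks.** Greaves-Tunnell and Harchaoui (2019) introduced the experiment of feeding white noise to a network and estimating the memory of its state. Zhao et al. (2020) argued that RNN and LSTM processes are geometrically ergodic under mild conditions. Wang, Li and Li (2024) showed that stably approximable targets have exponentially decaying memory. Song (2026) determined the order of the number of linear states needed for a given forecast error, and proved an error floor for contractive nonlinear recurrences. These results do not determine what an unrestricted finite network can generate.

**About stochastic realization.** The least dimension of a linear state-space model is the rank of a Hankel matrix (Akaike, 1974), and (1) has no finite linear representation (Chan and Palma, 1998). Desbouvries, Petetin and Salaün (2022) apply this theory to linear Gaussian recurrent models. Veeravalli and Raginsky (2024) study nonlinear realizations of a given functional of a Brownian motion. Theorem 1 prescribes only the law of the output, and leaves the noise and the hidden state free. Its geometric tools are Vitushkin's counting argument (see Yomdin and Comte, 2004) and a qualitative relative of the o-minimal Littlewood–Offord theorem of Fox, Kwan and Spink (2023).

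**About computation by networks.** We borrow from Siegelmann and Sontag (1994, 1995) the encoding of tapes in real numbers and the use of real weights as advice. Their simulation takes discrete inputs. A continuous map cannot extract an exact bit from a Gaussian variable in bounded time (cf. Lamport, 2012), and a stationary generator has to run forever without error. We deal with this by a pausible clock, an idea from asynchronous hardware (Chapiro, 1984).

**About fractional Brownian limits.** Known constructions aggregate many short-memory series (Granger, 1980; Enriquez, 2004), use infinite urns (Hammond and Sheffield, 2013; Durieu and Wang, 2016), or choose a suitable observable on a dynamical system (Lacey, 1991). Our "lamp machine" combines aggregation with an urn scheme, and visits the components so sparingly that one finite network can maintain all of them.

## 3 Our Method

We write $x_+=\max(x,0)$, and $[x]_\gamma=(x+\gamma)_+-(x-\gamma)_+-\gamma$ for $x$ clipped to $[-\gamma,\gamma]$. Spectral densities satisfy $\operatorname{Cov}(X_{t+k},X_t)=\int_{-\pi}^{\pi}e^{ik\lambda}f(\lambda)\,d\lambda$. A *word* $w$ is a finite sequence of vectors, with length $|w|$ and transform $\hat w(\lambda)=\sum_tw(t)e^{-it\lambda}$. The constant $C$ may change from line to line.

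### 3.1 Recurrent Models

*Definable* means definable in a fixed o-minimal expansion of the real field. By Wilkie (1996) and Speissegger (1999), this can be taken to include all finite compositions of arithmetic, thresholds, ReLU, sigmoid, tanh, softmax, GELU and normalization layers. Periodic activations are excluded.

**Definition 1.** A *tame architecture with $n$ states* is a pair of definable maps $F,R$, acting by
$$h_t=F(h_{t-1},\epsilon_t;\theta)\in\mathbb R^n,\qquad X_t=R(h_{t-1},\epsilon_t;\theta)\in\mathbb R^l .$$
A *run*, indexed by $\mathbb N$ or $\mathbb Z$, is a solution for some weight vector $\theta$ and i.i.d. inputs $\epsilon_t\in\mathbb R^q$, each independent of the earlier states and inputs.

This covers stacked RNN, MGU, GRU and LSTM networks, selective state-space models, and models that feed their sampled output back. Our positive results use only the simplest architecture.

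**Definition 2.** A *ReLU RNN* is the recursion $h_t=(Uh_{t-1}+W\epsilon_t+b)_+$ with $h_0=0$, standard Gaussian white noise $\epsilon$, and output $Vh_t$. It *generates* $X$ if $X_t=\Theta(\epsilon_t,\epsilon_{t-1},\dots)$ for a measurable $\Theta$, and $\mathbb P(Vh_t\ne X_t)\to0$ as $t\to\infty$.

A generated process is stationary and ergodic, and all its randomness comes from the input. In particular, a sample path cannot be hidden in the initial state or the weights.

### 3.2 Two Machines

We use two-tape Turing machines with arbitrary infinite initial tapes. Depending on the control state and the scanned symbols, a move is one of two kinds.

- A *toss* depends on a fair sign and outputs nothing.
- A *plain* move is deterministic and outputs a *letter*, that is, $P$ vectors in $\{-Q,\dots,Q\}^l$, possibly all zero.

Here $P$ is an absolute constant, fixed in Section 3.3.

Both machines work in *jobs*. A job begins with a toss in the start state, with the heads at the left ends. On $-1$ the job is over. On $+1$ the machine follows the steps below and then returns silently to the start.

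**Algorithm 1 (word machine).** The data are words $w_k$ over $\{-Q,\dots,Q\}^l$ and integer powers of two $c_k$, with $\sum_kc_k|w_k|<\infty$. Pad each word with zeros and cut it into letters. Entry $k$ of the tape begins at a marked cell $n_k$ and consists of $2^{n_k}c_k$ copies of the string $\#w_k$. The $n_k$ are chosen successively, so large that these counts are integers and the entries do not overlap.

1. From cell 1, move right on each toss $+1$ and stop at the first $-1$. The head stops at cell $n$ with probability $2^{-n}$.
2. If that cell is marked, traverse its entry. At each $\#$, toss a sign $\sigma$ and output $\sigma w_k$ in consecutive plain moves.

On average, entry $k$ plays its word $c_k/2$ times per job.

**Algorithm 2 (lamp machine).** The data are $d\in(0,1/2)$ and a set $A\subset\mathbb N$. Put $\beta=11/(1-2d)$. The second tape holds signs $\zeta_1,\zeta_2,\dots$, called *lamps*, which are initially $+1$.

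1. Toss to choose a *read* job ($\kappa=5$) or a *write* job ($\kappa=\beta-1$).
2. For $k=1,2,\dots$, stop with probability $s_k=2^{-k}\lceil2^k\min(1/2,\kappa/k)\rceil$. To do so, read $k$ tosses as binary digits, with $-1$ as $0$, and stop if the resulting fraction is below $s_k$. The first tape lists the digits of both sequences $s_k$ and the bits $1\{k\in A\}$.
3. On stopping at $k$, a write job replaces $\zeta_k$ by a new toss. A read job outputs the letter $(\zeta_k1\{k\in A\},0,\dots,0)$.

A job that stops at $k$ makes $O(k^2)$ moves. The probabilities that a job reads or writes lamp $k$ satisfy, with positive constants,
$$p_k\sim C_1k^{-6},\qquad r_k\sim C_2k^{-\beta}. \tag{2}$$

Both machines have the following properties. The number of moves in a job has finite mean. A job ends if all tosses from some moment on are $-1$. The pattern of tosses and plain moves does not depend on the signs $\sigma$, the lamps, or $A$.

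### 3.3 A Self-Timed ReLU Circuit

A *circuit* is a finite family of real signals, all zero at time $0$. Each signal at time $t$ is a linear combination of ReLUs of affine functions of $\epsilon_t$ and the signals at time $t-1$. Collecting these ReLUs into $h_t$ gives a ReLU RNN. Since $y=y_+-(-y)_+$, affine terms and fixed delays are allowed.

Split each tape at its head into two stacks. Encode a stack $(y_1,y_2,\dots)$ over $\{0,\dots,m-1\}$ as $\sum_i2y_i(2m)^{-i}$, and the control state as an integer. A configuration is then a point of $\mathbb R^5$, which we translate so that the initial configuration is $0$.

Configurations with different control states or top symbols lie in disjoint closed boxes. On each box a move is affine, given the outcome of the toss. Hence the following extend to continuous piecewise affine functions of the configuration $u$ and the outcome $\mathsf{bit}$:

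- the next configuration, $\mathsf{next}$;
- the indicator $\mathsf{toss}$ that the move is a toss;
- the indicators that a given coordinate of the $j$th output vector $\mathsf{out}_j$ is $\ge i$, or $\le-i$, for $1\le i\le Q$.

Every continuous piecewise affine function on $\mathbb R^m$ is a ReLU network with at most $\lceil\log_2(m+1)\rceil$ hidden layers (Arora et al., 2018). So these *logic signals* can be computed from signals $u$ and $\mathsf{bit}$ with an absolute delay $D$, whatever the alphabets. A last layer clips them to their natural ranges.

Put $L=D+10$ and $P=2L+2$. The clock is
$$\begin{aligned}
\mathsf{kick}(t)&=[\epsilon_t]_2-[\epsilon_t]_1,\\
\mathsf{go}(t)&=1-\mathsf{clk}(t-L)\quad(\text{and }0\text{ for }t<L),\\
\mathsf{gate}(t)&=(\mathsf{go}(t-1)+\mathsf{toss}(t-1)-1)_+,\\
\mathsf{bit}(t)&=[4\,\mathsf{bit}(t-1)+\mathsf{kick}(t-1)]_{\mathsf{gate}(t-1)},\\
\mathsf{clk}(t)&=(2|\mathsf{bit}(t-1)|-1)_++(\mathsf{go}(t-1)-\mathsf{toss}(t-1))_+ .
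\end{aligned}\tag{3}$$
It pauses until the noise has pushed $\mathsf{bit}$ to $\pm1$. With $C$ exceeding the range of the configurations, the registers and the output are
$$\begin{aligned}
\mathsf{wr}(t)&=(\mathsf{clk}(t-D-1)-\mathsf{clk}(t-D-3))_+,\\
\mathsf{cp}(t)&=(\mathsf{clk}(t-3)-\mathsf{clk}(t-1))_+,\\
v(t)&=\mathsf{next}(t-1)+[v(t-1)-\mathsf{next}(t-1)]_{C(1-\mathsf{wr}(t-1))},\\
u(t)&=v(t-1)+[u(t-1)-v(t-1)]_{C(1-\mathsf{cp}(t-1))},\\
\mathsf{pulse}(t)&=(2\,\mathsf{clk}(t-1)-2\,\mathsf{clk}(t-2)-1)_+,\\
z_j(t)&=z_{j+1}(t-1)+\mathsf{pulse}(t-1)\,\mathsf{out}_j(t-1),\qquad 1\le j\le P,
\end{aligned}\tag{4}$$
where $z_{P+1}=0$. The last product is computed as the sum of $\pm\min(\mathsf{pulse},I)$ over the indicators $I$ above, so it needs only ReLUs. The output is a constant multiple of $z_1$.

## 4 Theoretical Analysis

### 4.1 Rigidity of Gaussian and Linear Processes

An architecture *approximates* $X$ if the finite-dimensional output distributions of some sequence of runs converge weakly to those of $X$. The weights, initial laws and input laws may all vary along the sequence.

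A *linear process* is a scalar process $X_t=\sum_{j\ge0}a_j\eta_{t-j}$ with $a_0=1$ and $\sum a_j^2<\infty$. Its innovations $\eta_t$ are i.i.d. and centered, with finite positive variance, and $\eta_t$ lies in the closed linear span of $(X_s)_{s\le t}$.

**Theorem 1.** *Fix a tame architecture with $n$ states.*

*(i) If it approximates a stationary Gaussian process $X$ in $\mathbb R^l$, then the block Hankel matrix $(\operatorname{Cov}(X_i,X_{1-j}))_{i,j\ge1}$ has rank at most $n$.*

*(ii) If it approximates a linear process with unbounded innovations, then $(a_{i+j-1})_{i,j\ge1}$ has rank at most $n$.*

*(iii) If a run on $\mathbb Z$ with standard Gaussian inputs has the law of a linear process with bounded innovations, then $\sum a_jz^j$ is rational with at most $n$ poles.*

In each case, if $X$ has a spectral density, then that density is rational and the covariances decay geometrically. The bound in (i) is sharp, since rank $n$ gives a linear Gaussian model with $n$ states (Akaike, 1974). In (iii) only the poles can be bounded, because a finite moving average of random signs is the output of a finite automaton.

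The idea is as follows. Once the future inputs are fixed, the future outputs lie on a definable set of dimension at most $n$. The future inputs are independent of the past, so this set must often pass near every forecast that the past can produce. A definable set cannot do this when the forecasts fill $n+1$ dimensions. Appendix B has the proof.

### 4.2 Exact Spectra and Fractional Brownian Limits

Call a Hermitian $l\times l$ matrix function $f$ on the circle *admissible* if it is integrable, satisfies $f(-\lambda)=\overline{f(\lambda)}$, is continuous outside a closed null set, and satisfies $f\succeq cI$ for some $c>0$. Poles and jumps are allowed.

**Theorem 2.** *For every admissible $f$, a ReLU RNN with scalar input generates a bounded centered process whose spectral density is $f$. Its number of neurons is bounded in terms of $l$ and $c^{-1}\int\operatorname{tr}f$ alone.*

**Theorem 3.** *Let $f$ be scalar and admissible, with $f(\lambda)\sim G|\lambda|^{-2d}$ as $\lambda\to0$, where $G>0$ and $0<d<1/2$. Then the network of Theorem 2 can be chosen, with two-dimensional input, so that $S_T=X_1+\dots+X_T$ satisfies*
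$$\bigl(S_{\lfloor Ts\rfloor}/\sqrt{\operatorname{Var}S_T}\bigr)_{0\le s\le1}\ \Longrightarrow\ B_H\quad\text{in }D[0,1],$$
*where $B_H$ is standard fractional Brownian motion and $H=d+1/2$.*

Theorem 3 asserts much more than power-law correlations, which rare long sojourns of a Markov chain can already produce. A continuous scaling limit of a strongly mixing process has independent increments. So no aperiodic positive Harris chain has the limit in Theorem 3.

For Theorem 2, we write $f=\sum c_k\hat w_k\hat w_k^*$ over a finite alphabet and play the words with independent signs. For Theorem 3, the lamps supply the pole and the Gaussian limit, and the words supply the rest of the spectrum. Appendices C and D have the proofs.

## 5 Applications

### 5.1 Memorability of Machine Learning Models

**Corollary.** *Fix $d,\phi,\psi$ as in (1). If the $\eta_t$ are i.i.d. and centered, with finite positive variance, then no run on $\mathbb Z$ of a tame architecture with standard Gaussian inputs has the law of $X$. However, some ReLU RNN generates a solution of (1) with uncorrelated $\eta_t$ and a fractional Brownian limit.*

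*Proof.* The function $(1-z)^{-d}\psi(z)/\phi(z)$ is not rational, so Theorem 1 applies. For the second claim, apply Theorem 3 to the spectral density of (1). Then $\psi(\mathfrak B)^{-1}\phi(\mathfrak B)(1-\mathfrak B)^dX$ has constant spectral density. ∎

Theorem 2 also covers the invertible multivariate ARISE-ARMA spectra with $\boldsymbol d\in[0,1/2)^l$. The fractional filter in ARISE-$\Theta$ is therefore unnecessary for matching these spectra, and indispensable for matching the Gaussian long-memory laws.

### 5.2 Networks with Bounded Activations

Corollary 1 of Zhao et al. (2020) asserts short memory for every RNN with bounded continuous activation and output functions that is fed its own noisy output. This cannot hold as stated.

In our circuit all signals are bounded, and the input enters only through the saturating function $\mathsf{kick}$. After rescaling, ReLU can therefore be replaced by $\min(x_+,1)$, and the readout can be clipped. Put $y_t=Vh_t+\epsilon_{t+1}$. Then $\epsilon_t=y_{t-1}-Vh_{t-1}$, so $(y_t,h_t)$ is a process of their form. Taking $f$ from (1) in Theorem 2, the stationary partial sums of $y$ have variance of order $T^{1+2d}$.

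### 5.3 Latent State-Space Models

The latent state-space model of Zhang and Zhou is Gaussian. They implement it by truncating the fractional filter at lag four, which gives a rational spectrum. By Theorem 1(i), no tame nonlinear latent dynamics of finite dimension can keep the Gaussian law and avoid this loss. Nor can a fixed architecture approach a Gaussian long-memory law by changing its weights.

## 6 Conclusions, Discussions, and Prospects

For Gaussian processes, finite recurrent networks are exactly as expressive as linear systems of the same dimension. For spectra, they are universal over the admissible class, and they can also reproduce fractional Brownian scaling.

Our constructions store $f$ in real weights and rely on exact arithmetic. They make no claim about training or about perturbed weights, so they are consistent with the negative experiments. They also need a piecewise linear activation. We do not know whether Theorems 2 and 3 hold for tanh networks. We also do not know whether a finite network can solve (1) with martingale-difference innovations, the case between uncorrelated and independent.

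---

# Supplementary Materials (Appendix)

## A Technical Lemmas

We use these standard facts (van den Dries, 1998).

- **(T1)** A definable subset of $\mathbb R^r$ is a finite union of definable $C^1$ submanifolds. It is Lebesgue null iff it has empty interior, iff its dimension is below $r$.
- **(T2)** Closures and definable images do not raise dimension. A definable $C^1$ map of rank at most $m$ has an image of dimension at most $m$.
- **(T3)** The number of connected components is bounded over a definable family.

**Lemma 1.** *Let $(Z_y)$ be a definable family of subsets of $\mathbb R^r$ of dimension below $r$. There is $C$ such that, for any $K$ bounded intervals with disjoint closures, each $Z_y$ meets at most $CK^{r-1}$ of the $K^r$ boxes formed by their products.*

*Proof.* On each axis choose $K+1$ cut points that separate and enclose the intervals. Since $Z_y$ is null, we can choose them so that no vertex of the resulting grid lies in $Z_y$. Each box lies in its own closed cell.

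A *flat* is obtained by fixing at most $r-1$ coordinates at cut points. There are at most $2^r(K+1)^{r-1}$ flats. By (T3), each meets $Z_y$ in a bounded number of components.

If a cell meets $Z_y$, take a face of least dimension that does, allowing the cell itself. This face is not a vertex, and its relative boundary misses $Z_y$. So its relative interior contains a whole component of the intersection of $Z_y$ with the flat it spans. A face belongs to at most $2^r$ cells, and the bound follows. ∎

**Lemma 2.** *Let $\eta_j$ be i.i.d., bounded, centered and nonconstant. Let $v_j\in\mathbb R^r$ satisfy $\sum|v_j|^2<\infty$, and suppose that every tail of $(v_j)$ spans $\mathbb R^r$. If $M=\sum v_j\eta_j$ lies in a definable set $Z$ with positive probability, then $\dim Z=r$.*

*Proof.* We use induction on $r$, the case $r=0$ being trivial. By (T1), we may take $Z$ to be a $C^1$ submanifold, of dimension $m$. Along a subsequence, $v_j\ne0$ and $v_j/|v_j|$ tends to a unit vector $e$.

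Let $M^{(j)}$ be $M$ with $\eta_j$ resampled. The event $\{M\in Z\}$ is approximated by events depending on finitely many coordinates, so $\mathbb P(M\in Z,\,M^{(j)}\notin Z)\to0$. Along a further subsequence, $\mathbb P(M^{(j)}\notin Z\mid\eta)\to0$ almost surely on $\{M\in Z\}$.

On the other hand, $\mathbb P(M^{(j)}\ne M\mid\eta)$ is bounded below. Hence, almost surely on $\{M\in Z\}$, the set $Z$ contains points $M+t_jv_j\to M$ with $t_j\ne0$. So $e$ is tangent to $Z$ at $M$, and in particular $m\ge1$.

Let $Z'=\{z\in Z:e\in T_zZ\}$, and let $\Pi$ be the projection onto $e^\perp$. On $T_zZ$, for $z\in Z'$, it has rank $m-1$. So $\dim\Pi Z'\le m-1$ by (T1) and (T2). Since $\Pi M\in\Pi Z'$ with positive probability, induction gives $m-1\ge r-1$. ∎

**Lemma 3.** *Let $f$ be admissible, and let $Q$ be a positive integer with $Q^2\ge(2\pi c)^{-1}\int\operatorname{tr}f$. Then $f=\sum_kc_k\hat w_k\hat w_k^*$ almost everywhere, for some data as in Algorithm 1.*

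*Proof.* Let $F_m(\lambda)=m^{-1}|\sum_{t=0}^{m-1}e^{it\lambda}|^2$ be the Fejér kernel. For a unit vector $\xi\in\mathbb C^l$ and a frequency $\omega$, call
$$K(\lambda)=\tfrac12\bigl(\xi\xi^*F_m(\lambda-\omega)+\overline{\xi\xi^*}\,F_m(\lambda+\omega)\bigr)$$
an *atom* of length $m$. Its trace has mean $1$ over the circle.

Let $g$ be continuous and positive definite, with $g(-\lambda)=\overline{g(\lambda)}$. By Fejér's theorem and Riemann sums, $\frac34g$ is a uniform limit of finite nonnegative combinations of atoms. So we can subtract such a combination from $g$ and leave a continuous positive definite remainder that is $\preceq g/2$. Iterating writes $g$ as a countable nonnegative combination of atoms.

Take an even partition of unity $(\chi_j)_{j\ge1}$, with compact supports, on a symmetric open set of full measure where $f$ is continuous. Apply the last paragraph to each function $\chi_j(f-\frac{3c}4I)+2^{-j}\frac c4I$. Summing gives, almost everywhere,
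$$f-\tfrac c2I=\sum_i\alpha_iK_i,\qquad\alpha_i\ge0,\qquad\sum_i\alpha_i\le cQ^2 .$$

For an atom $K$, choose with equal probability the real or the imaginary part of $(Q\xi e^{i\omega t})_{0\le t<m}$. Round all coordinates to adjacent integers, independently and without bias. The resulting random word $w$ takes finitely many values and satisfies
$$\frac2{Q^2m}\,\mathbb E\,\hat w\hat w^*=K+\Delta,$$
where $\Delta$ is a constant diagonal matrix with entries in $[0,1/(2Q^2)]$.

Therefore $\frac c2I-\sum_i\alpha_i\Delta_i$ is diagonal and nonnegative, and words of length one supply it. We obtain a representation of $f$ with nonnegative weights and $\sum c_k|w_k|\le2c+lc/2$. Finally, expand each weight in binary, repeating its word. ∎

## B Full Proofs for Theorem 1

Put $r=n+1$.

**About parts (i) and (ii).** Suppose that the rank exceeds $n$. We first find random vectors $\xi,V\in\mathbb R^r$ with these properties:

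- the coordinates of $\xi$ are i.i.d. with unbounded support, and $\xi$ is an $L^2$ limit of affine functions of finitely many $X_s$, $s\le0$;
- $V$ is a linear function of $X_1,\dots,X_m$ for some $m$;
- $V-\xi$ is independent of $\xi$.

In case (i), some finite past and future blocks have a cross-covariance of rank at least $r$. So we can take $\xi$ standard normal and $\operatorname{Cov}(V,\xi)=I$.

In case (ii), the vectors $v_j=(a_{j+1},\dots,a_{j+r})^\top$, $j\ge0$, span $\mathbb R^r$. Otherwise the $a_j$ would satisfy a recurrence forcing the rank to be at most $n$. Choose a basis $v_{j_1},\dots,v_{j_r}$, and let $V$ be the coordinates of $(X_1,\dots,X_r)^\top$ in it. Take $\xi=(\eta_{-j_1},\dots,\eta_{-j_r})$. Then $V-\xi$ involves only the other innovations.

Choose $\rho$ with $\mathbb P(|V-\xi|_\infty\le\rho)\ge1/2$. Given $K$, choose $K$ points in the support of $\xi_1$ that are more than $2\rho+2$ apart. Around each of the $K^r$ product points, take open cubes $B^0\subset B$ of radii $\delta$ and $\rho+1$. Here $\delta\in(0,1)$ is chosen so that $\mathbb P(\xi\in\partial B^0)=0$. Then
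$$\mathbb P(\xi\in B^0,\,V\in B)\ge\tfrac12\,\mathbb P(\xi\in B^0)>0 .$$

Replace $\xi$ by a close affine function $\xi'$ of a finite past. Then replace $X$ by a close run, shifting time so that the run covers this past. By the portmanteau theorem, for all $K^r$ cubes at once,
$$\mathbb P(\xi'\in B^0,\,V\in B)\ge\tfrac13\,\mathbb P(\xi'\in B^0)>0. \tag{5}$$

In the run, $V=\Psi(h_0,e;\theta)$, where $e=(\epsilon_1,\dots,\epsilon_m)$. The definable map $\Psi$ depends neither on $K$ nor on the run. The sets $Z_{e,\theta}=\Psi(\mathbb R^n,e;\theta)$ form a definable family of dimension at most $n<r$.

Since $V\in Z_{e,\theta}$ and $e$ is independent of $\xi'$, the left side of (5) is at most $\mathbb P(\xi'\in B^0)\,\mathbb P(Z_{e,\theta}\cap B\ne\emptyset)$. So $Z_{e,\theta}$ meets each $B$ with probability at least $1/3$. Summing over the cubes and using Lemma 1 gives $K^r/3\le CK^{r-1}$. This is false for large $K$.

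**About part (iii).** Let $\mathcal A$ be the $r\times r$ lower triangular matrix $(a_{i-j})$, and now put $v_j=\mathcal A^{-1}(a_{j+1},\dots,a_{j+r})^\top$. Then
$$V:=\mathcal A^{-1}(X_1,\dots,X_r)^\top=M+(\eta_1,\dots,\eta_r)^\top,\qquad M=\sum_{j\ge0}v_j\eta_{-j}.$$
Again $V=\Psi(h_0,e)$ with $\Psi$ definable. The vector $M$ is a function of past outputs, so $e$ is independent of $(h_0,M)$.

Let $s(h)$ be the coordinatewise essential supremum of $\Psi(h,e)$ over the Gaussian vector $e$. By (T1),
$$s_i(h)=\inf\bigl\{y:\{e:\Psi_i(h,e)>y\}\text{ has empty interior}\bigr\}.$$
So $s$ is definable where it is finite. The closure $Z$ of its set of finite values has dimension at most $n$.

Let $\eta^*$ be the maximum of the support of $\eta_1$. Fubini's theorem gives $V\le s(h_0)\le M+\eta^*\mathbf 1$ almost surely, in each coordinate. Hence
$$\operatorname{dist}_\infty(M+\eta^*\mathbf 1,Z)\le\max_{1\le i\le r}(\eta^*-\eta_i).$$
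The two sides are independent, and the right side has essential infimum zero. So $M+\eta^*\mathbf 1\in Z$ almost surely.

By Lemma 2, some tail of $(v_j)$ fails to span $\mathbb R^{n+1}$. Thus the $a_j$ eventually satisfy a linear recurrence of order at most $n$, which is the claim. ∎

## C Full Proofs for Theorem 2

**Lemma 4.** *The circuit (3)–(4) performs the moves of the machine without error, one per cycle. Each cycle has an entry value $x\in(0,1]$. The first cycle begins at time $L$ with $x=1$.*

*(a) A plain cycle lasts $P$ steps and passes $x$ on unchanged. It outputs its letter multiplied by the height $|2x-1|$, after a delay that depends only on $x$.*

*(b) Let $x_n$ and $W_n$ be the entry value and the duration of the $n$th toss cycle. The outcomes are i.i.d. fair signs, independent of $(x_n,W_n)_{n\ge1}$. Given the past, the law of $(W_n,x_{n+1})$ depends only on $x_n$. Uniformly in $x_n$, the duration $W_n$ has a geometric tail, and $x_{n+1}=1$ with probability at least some $p_0>0$.*

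*Proof.* A cycle begins at a time $t_0$ when $\mathsf{go}$ leaves $0$, taking the values $x,1,1,\dots$. We assume inductively that at $t_0$ the register $u$ holds a valid configuration, the logic has settled, and $\mathsf{bit}=\mathsf{clk}=0$. This holds at time $L$. Let $t_1$ be the time when $\mathsf{clk}$ leaves $0$, and put $\varphi=\mathsf{clk}(t_1)$. Then $\mathsf{go}=1$ on $(t_0,t_1+L)$.

*Plain cycles.* Here $\mathsf{bit}=0$ and $\mathsf{clk}(t)=\mathsf{go}(t-1)$, so $t_1=t_0+1$ and $\varphi=x$. The clock starts to fall at $t_2=t_1+L+1$, through $1-x,0$. The next cycle begins at $t_2+L=t_0+P$ with entry value $x$.

*Toss cycles.* Here $\mathsf{gate}$ follows $\mathsf{go}$, and $\mathsf{clk}$ stays at $0$ while $|\mathsf{bit}|\le1/2$. Once $|\mathsf{bit}|>1/2$, its next value is $\pm1$. It keeps that value while $\mathsf{gate}=1$, because $|\mathsf{kick}|\le1$. So $\mathsf{clk}$ rises through $\varphi,1$, and $\mathsf{bit}$ is a fixed sign on $[t_1,t_1+L]$.

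Then $\mathsf{go}$, $\mathsf{gate}$ and $|\mathsf{bit}|$ fall in turn through $1-\varphi,0$. The clock starts to fall at $t_2=t_1+L+3$, through $(1-2\varphi)_+,0$. The next cycle begins at $t_2+L$ with entry value $\min(1,2\varphi)$.

*Registers.* In both cases, $\mathsf{wr}$ vanishes outside $[t_1+D+1,t_1+D+3]$ and equals $1$ at the middle time. On this interval $\mathsf{next}$ is constant and correct. So $v$ receives the next configuration exactly. Likewise $\mathsf{cp}$ vanishes outside $[t_2+1,t_2+3]$ and equals $1$ at the middle time, so $v$ is copied exactly into $u$.

While $u$ changes and the logic settles, $\mathsf{go}=\mathsf{wr}=\mathsf{pulse}=0$. Transient logic values therefore have no effect. This completes the induction.

*Output.* During the rise, $\mathsf{pulse}$ takes the values $(2\varphi-1)_+$ and $(1-2\varphi)_+$ at consecutive times. At most one of them is nonzero. The letter is thus loaded once into the shift register $z$, with height $|2\varphi-1|$. This proves (a).

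*Tosses.* Reversing the signs of the inputs during a toss cycle reverses its outcome and preserves $|\mathsf{bit}|$ throughout. So, given the past, the outcome is fair and independent of $(W_n,x_{n+1})$, whose law depends only on $x_n$. This gives the asserted independence.

When $\mathsf{gate}=1$, a kick of size $1$ in the direction of $\mathsf{bit}$ decides the toss, which gives the geometric tail. A first kick $0$ followed by a kick $\pm1$ gives $\varphi=1$. So we may take $p_0=\mathbb P(|\epsilon|\le1)\,\mathbb P(|\epsilon|\ge2)$. ∎

**About the epochs.** A *renewal* is a time at which a job begins with entry value $1$. An *epoch* runs from one renewal to the next. Apart from the lamp values, epochs are i.i.d. Let an epoch contain $N$ jobs and last $\tau$ steps, and put $\bar n=\mathbb EN$ and $\mu=\mathbb E\tau$.

Let job $i$ make $M_i$ moves and last $T_i$ steps. By Lemma 4(b), given all tosses, $\mathbb P(N>i)\le(1-p_0)^i$, and each moment of $T_i/M_i$ is uniformly bounded. Hölder's inequality gives $c_0<1$ such that
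$$\mathbb E\bigl[T_i^aT_j^b1\{N\ge i\vee j\}\mid\text{tosses}\bigr]\le CM_i^aM_j^b\,c_0^{\,i\vee j},\qquad a,b\in\{0,1\}. \tag{6}$$
In particular $\mu<\infty$. An extra zero kick at the start lengthens an epoch by one step, so $\tau$ is aperiodic.

The chain $(x_n)$ satisfies Doeblin's condition, with an atom at $1$. Hence $\mathbb E|2x_n-1|^j\to m_j>0$ for $j=1,2$.

Consider the words played from one entry, or the reads of one lamp, and suppose that they occur $c'$ times per job on average. The tosses determine their positions and are independent of $(x_n)$. So the $j$th powers of their heights, summed over the first $J$ jobs, have mean asymptotic to $Jm_jc'$. The renewal–reward theorem gives
$$\mathbb E\sum_{\text{one epoch}}(\text{height})^j=\bar n\,m_j\,c'. \tag{7}$$

**Lemma 5.** *For either machine, the circuit generates a process in the sense of Definition 2. This process is the stationary version of the sequence of epochs, with i.i.d. fair lamps at renewals.*

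*Proof.* At a renewal, all signals except $\mathsf{kick}$ are functions of the lamps, and $\mathsf{kick}$ is a function of a fresh input. If the lamps are i.i.d. fair at one renewal, they are so at the next. Hence the expected occupation measure of an epoch, divided by $\mu$, is an invariant law $\nu$ for the signals. Take a two-sided stationary run with this law. Beside it, start a run from zero at time $0$ with the same inputs.

Say that a run is *at rest* if it is waiting in the start state with $\mathsf{gate}=1$ and $\mathsf{bit}=\mathsf{kick}=0$. Two runs that are at rest at the same time afterwards perform the same jobs at the same times.

Under inputs $\le-2$, every toss after the current one is $-1$. So the machine eventually reaches the start state and stays there. If the inputs then remain in $[-1,1]$, the circuit comes to rest and stays at rest.

Consequently there are $n',n''$ and a set $\mathcal R$ with $\nu(\mathcal R)>1/2$ such that $n'$ inputs $\le-2$, followed by $n''$ inputs in $[-1,1]$, bring every state of $\mathcal R$ to rest. Membership of $\mathcal R$ does not depend on the lamp values.

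By the law of large numbers over epochs, each run spends more than half of its time in $\mathcal R$. So both are in $\mathcal R$ together infinitely often. By the conditional Borel–Cantelli lemma, they are almost surely at rest together at some time.

After that, the outputs differ only on reads of lamps that have not since been rewritten. Each fixed lamp is eventually rewritten. Also, the stationary probability of being in a job with label above $K$ tends to $0$ as $K\to\infty$. So the probability that the outputs differ at time $t$ tends to $0$. By stationarity, the stationary output at time $0$ is a limit in probability of functions of $(\epsilon_s)_{s\le0}$, and hence is such a function. ∎

**Proof of Theorem 2.** Run the word machine on the data from Lemma 3. By Lemma 4(a), the letters of each played word are output without gaps and with a common height. Each word lies within one epoch and carries a fair sign that is independent of everything else. So the output is bounded and centered, and different played words are uncorrelated. By (7),
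$$\operatorname{Cov}(X_{t+j},X_t)=\frac{\bar nm_2}{2\mu}\sum_kc_k\sum_sw_k(s+j)w_k(s)^\top=\frac{\bar nm_2}{4\pi\mu}\int_{-\pi}^{\pi}e^{ij\lambda}f(\lambda)\,d\lambda .$$
Rescaling the readout removes the constant. The finite control and the alphabets, and hence the number of neurons, depend only on $l$ and $Q$. ∎

## D Full Proofs for Theorem 3

We use the lamp machine. Its epochs do not depend on $A$, and its output is $Y=\sum_{k\in A}Y^k$, where $Y^k$ collects the reads of lamp $k$. Given the job types, labels and clock, the initial and written lamp values are independent fair signs. So the $Y^k$ are uncorrelated. Two reads of lamp $k$ are correlated only if no write to $k$ separates them.

**About the spectrum of one lamp.** Put $P_k=\bar nm_1p_k$, and let $\rho_k$ be the probability that an epoch writes lamp $k$. The jobs are i.i.d., and a job with label $k$ makes $O(k^2)$ moves. So (2) and (6) give these bounds for one epoch.

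- $\mathbb E\tau^2<\infty$.
- The expected number of pairs of distinct jobs, of two kinds that have probabilities $p$ and $p'$, is $O(pp')$. In particular $\rho_k=\bar nr_k(1+O(r_k))$.
- The product of $\tau$ and the number of reads of $k$ has mean $O(k^2p_k)$. For writes, the bound is $O(k^2r_k)$.

Let $z=e^{i\lambda}$. Splitting pairs of reads according to their epochs gives
$$\mu\sum_{t\ge0}\mathbb E[Y^k_0Y^k_t]\,z^t=E_k(z)+\frac{B_k(z)B'_k(z)}{1-\varphi_k(z)}. \tag{8}$$
Here $E_k=O(p_k)$ comes from pairs within one epoch, and $\varphi_k(z)=\mathbb E[z^\tau;\text{ no write to }k]$. The term $B_k$ is the expected sum of $\text{height}\cdot z^{\tau-t}$ over reads of $k$ at times $t$ that no write to $k$ follows within the epoch. The term $B'_k$ is the expected sum of $\text{height}\cdot z^t$ over reads that no such write precedes.

By (7) and the bounds above, $|B_k|,|B'_k|\le P_k$, and
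$$B_k,\,B'_k=P_k\bigl(1+O(r_k+k^2|\lambda|)\bigr),\qquad 1-\varphi_k=\rho_k-i\mu\lambda+O(\lambda^2+k^2r_k|\lambda|).$$
Since $k^2r_k\to0$, the second estimate gives $|1-\varphi_k|\ge(\rho_k+|\lambda|)/C$ for small $\lambda$, uniformly in $k$. For the other $\lambda$, the same bound follows from aperiodicity and $\operatorname{Re}(1-\varphi_k)\ge\frac12\mathbb E(1-\cos\lambda\tau)$.

So the fraction in (8) equals $P_k^2/(\rho_k-i\mu\lambda)+O(k^2p_k^2)$. Thus $Y^k$ has a continuous spectral density
$$f_k(\lambda)=\frac{P_k^2\rho_k}{\pi\mu(\rho_k^2+\mu^2\lambda^2)}+O(p_k), \tag{9}$$
uniformly in $k$ and $\lambda$.

The series $f_A=\sum_{k\in A}f_k$ converges uniformly away from $0$. Substituting $k=|\lambda|^{-1/\beta}y$ turns the main terms of (9) into $|\lambda|^{-1+11/\beta}$ times a Riemann sum. Its integrand is of order $y^{\beta-12}$ at $0$ and $y^{-\beta-12}$ at infinity, so it is integrable. Since $11/\beta=1-2d$, there is $G_0>0$ with
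$$|\lambda|^{2d}f_A(\lambda)\to\delta G_0\quad\text{as }\lambda\to0,\text{ whenever }A\text{ has natural density }\delta. \tag{10}$$

**About the exact spectrum.** Scale the readout so that $G_0=G$, and put $\tilde f=f-c/2$. Let $\mathcal C_m$ be the set of odd multiples of $2^{m-1}$, which has density $2^{-m}$. We choose thresholds $k_m$ so that the sets $A_m=\bigcup_{j\le m}(\mathcal C_j\cap[k_j,\infty))$ satisfy
$$f_{A_m}\le(1-2^{-m-1})\tilde f\qquad(\lambda\ne0).$$

This holds for $A_0=\emptyset$. Given $A_m$, the set $A_m\cup\mathcal C_{m+1}$ has density $1-2^{-m-1}$. By (10), the next inequality holds in a neighbourhood of $0$ that does not depend on $k_{m+1}$. Outside this neighbourhood it holds for large $k_{m+1}$, by uniform convergence and $\tilde f\ge c/2$.

The union $A=\bigcup_mA_m$ has density one, so $f_A\sim f$ at the origin. Moreover $g=f-f_A\ge c/2$ is admissible. Generate a process $Z$ with spectral density $g$ by Theorem 2, using the second input coordinate. Then $X=Y+Z$ has spectral density exactly $f$. The lamp machine adds an absolute number of neurons.

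**About the scaling limit.** We use the following standard criterion (Billingsley, 1968, Theorem 12.3). If the increments of a partial-sum process over length $s$ have second moment at most $Cs^{2H}$, with $2H>1$, then its rescalings by $T^{-H}$ are tight, with continuous limits. If its second moment at time $T$ is also $o(T^{2H})$, they tend to zero.

Since $g=o(|\lambda|^{-2d})$, this disposes of $Z$. For $Y$, we may start at the first positive renewal and ignore the readout scale.

Let $y_n$ be the lamp value output by job $n$, or $0$ if there is none, and let $\alpha_n$ be its height. Given the tosses and the initial lamps, the heights are bounded functions of distinct terms of the Doeblin chain. Hence
$$\mathbb E\Bigl|\sum_{i<n\le j}(\alpha_n-m_1)y_n\Bigr|^2\le C(j-i),$$
and we may replace each height by $m_1$.

Now place the jobs at the points of an auxiliary Poisson process of rate one. The lamps $\zeta_k(s)$ become independent stationary sign processes with covariances $e^{-r_k|s|}$, independent of the read times. The sum of the $y_n$ up to Poisson time $U$ differs from
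$$I(U)=\sum_{k\in A}p_k\int_0^U\zeta_k(s)\,ds$$
by a martingale of variance at most $U$. This is negligible by Doob's inequality.

By (2), the integrand of $I$ has covariance $\sum_{k\in A}p_k^2e^{-r_ks}\sim Cs^{2d-1}$. So $U^{-H}I(U\,\cdot)$ is tight, and its covariance converges to that of a positive multiple of $B_H$.

For the Gaussian limit, fix $\delta>0$. The terms with $k\le\delta U^{1/\beta}$ have total variance at most
$$2U\sum_{k\le\delta U^{1/\beta}}p_k^2/r_k\le C\delta^{\beta-11}U^{2H}.$$
The remaining terms are independent, and each is bounded by $C_\delta U^{1-6/\beta}$. This is $o(U^H)$, because $H=1-11/(2\beta)$. Lindeberg's theorem, followed by $\delta\to0$, gives Gaussian finite-dimensional limits.

By the law of large numbers, network time $Ts$ corresponds to Poisson time $(\bar n/\mu)Ts+o(T)$, uniformly in $s\in[0,1]$. By tightness, the partial sums of $X$ therefore have the same scaling limit as $m_1I(\bar nTs/\mu)$, times the readout scale.

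Finally, the derivative of $t\mapsto m_1I(\bar nt/\mu)$ has spectral density equal to the sum over $A$ of the main terms of (9), with $\bar nr_k$ in place of $\rho_k$. After scaling, this is asymptotic to $G|\lambda|^{-2d}$. So the variance of this process at time $T$ is asymptotic to $\operatorname{Var}S_T$, and the limit is the standard $B_H$. ∎
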